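# Spectra of the Conjugate Kernel, Neural Tangent Kernel and Hessian of Trained Linear-Width Networks with Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deep feedforward networks whose sample size, input dimension, widths and number of outputs grow proportionally, after any fixed number of steps of gradient descent or Adam on all layers. For odd activations and data generated by random networks, we determine the limit eigenvalue distributions of the full Neural Tangent Kernel (NTK) and of the loss Hessian at every step. They follow from a freeness property that survives training: entrywise multiplications are asymptotically free from left and right matrix multiplications. We also prove that the Conjugate Kernel (CK) and the weight matrices have no outlier eigenvalues at any step. This comes from a general theorem: a matrix-valued function of Gaussian matrices that is equivariant under signed permutations, and whose derivative has bounded moments, has no eigenvalues in the gaps of its limit spectrum. Together, the two results show that the output-averaged NTK remains a linear combination of the CK matrices and the identity at every step, up to an error that vanishes in operator norm.

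## 1 Introduction

Two kernel matrices organize much of the theory of wide neural networks. The *Conjugate Kernel (CK)* records the inner products between hidden representations of the samples. The *Neural Tangent Kernel (NTK)* [12] records the inner products between parameter gradients of the predictions, and its eigenvalues are the instantaneous decay rates of the training error.

Fan and Wang [9] found the limit spectra of both matrices at random initialization, for widths proportional to the sample size. In their experiments, training stretched the bulk of these spectra and created outliers. They asked for a spectral theory of this evolution.

The answer depends on the number $k$ of outputs. For fixed $k$, existing theory mostly describes a few outliers next to an unchanged bulk [2, 26, 27]. Lauditi, Pehlevan and Bordelon [15] observed that this picture fails for ImageNet classifiers and language models, where $k$ is comparable to the width and the whole bulk is reshaped. They analyzed one gradient step of a linear network in that regime. We treat nonlinear networks of any depth, after any fixed number of steps.

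### 1.1 Summary of contributions

We let $k$ grow proportionally with the widths and the sample size $n$. A step of constant size then changes the weights and pre-activations by order one per entry.

1. We find the limit spectra of the $nk\times nk$ NTK and of the full Hessian at every step (Theorem 3.6). These matrices are built from multiplications by trained matrices and from entrywise multiplications by functions of the same matrices. We show that the two families of operators are asymptotically free (Theorem 3.5).

2. We show that the trained CK has no outliers, so its extreme eigenvalues converge to the edges of its limit law (Theorem 3.3). The proof uses no resolvent equation and no moment expansion. It rests on a general principle by which symmetry upgrades convergence of the bulk to convergence of the whole spectrum (Theorem 3.4).

3. We extend the linear relation between the NTK and the CK matrices in [9] to trained networks and to the operator norm, for the NTK averaged over outputs (Theorem 3.7).

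The limits are described by a calculus of series-parallel graphs (Proposition 3.2). Our results require odd activations, a random data model, and a number of steps that does not grow with $n$.

### 1.2 Related literature

At initialization, the CK bulk was studied in [18, 16, 9], and its outliers in [6, 27]. A local law for non-separable sample covariance matrices appears in [8]. Speicher and Wendel [24] proved Gaussian equivalence for one entrywise map applied to orthogonally invariant matrices. Training iterates such maps on matrices that are no longer orthogonally invariant and whose entries are not Gaussian.

Pennington and Bahri [17] modelled the Hessian of a shallow network with many outputs under a freeness assumption. Pennington and Worah [19] computed the Fisher spectrum of a shallow network with random weights. Benigni and Paquette [5] found the NTK spectrum of a random two-layer network with scalar output and quadratically many samples. None of these works follows the weights through training. Theorem 3.5 is an analogue, for operators on matrices, of Yang's Free Independence Principle [28] for operators on vectors, and we borrow his use of a Gaussian probe to compute traces.

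Our expansions use graph matrices [1]. The appearance of Gaussian variables and Hermite polynomials parallels the analysis of tree diagrams by Jones and Pesenti [13].

Absence of outliers for polynomials in Gaussian matrices is due to Haagerup and Thorbjørnsen [11] and Schultz [22], and later methods include [3, 7]. These approaches use the algebraic form of the matrix, whereas Theorem 3.4 assumes no such form. Its proof combines Kato's parallel transport of spectral subspaces [14] with the multiplicity argument of Sarnak and Xue [21] and Gowers [10].

## 2 Background

### 2.1 Neural network model and kernel matrices

We use the parametrization of [9]. The inputs are the columns of $X_0\in\mathbb R^{d_0\times n}$, the labels form $Y\in\mathbb R^{k\times n}$, and $d_{L+1}=k$. For weights $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, set
$$H_\ell=W_\ell X_{\ell-1},\qquad X_\ell=d_\ell^{-1/2}\sigma(H_\ell),\qquad \mathcal L=\tfrac12\|H_{L+1}-Y\|_F^2 .$$
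The **CK** of layer $\ell\le L$ is $K_\ell=X_\ell^\top X_\ell$. With $A_{\ell+1}=d_\ell^{-1/2}W_{\ell+1}$, backpropagation reads
$$\Delta_{L+1}=H_{L+1}-Y,\quad B_\ell=A_{\ell+1}^\top\Delta_{\ell+1},\quad \Delta_\ell=\sigma'(H_\ell)\odot B_\ell,\quad \nabla_{W_\ell}\mathcal L=\Delta_\ell X_{\ell-1}^\top. \tag{1}$$

We view the NTK and the Hessian as operators on matrices. Write $\mathsf L_A$ and $\mathsf R_B$ for left and right multiplication. Write $\mathsf D_\ell$ and $\mathsf F_\ell$ for entrywise multiplication by $\sigma'(H_\ell)$ and by $\sigma''(H_\ell)\odot B_\ell$. The Jacobian $\mathsf N_\ell$ of $H_\ell$ acts on a weight perturbation $V=(V_1,\dots,V_{L+1})$ by
$$\mathsf N_1V=V_1X_0,\qquad \mathsf N_{\ell+1}V=V_{\ell+1}X_\ell+\mathsf L_{A_{\ell+1}}\mathsf D_\ell\mathsf N_\ell V .$$
The **NTK** is the following operator on $\mathbb R^{k\times n}$, where $\mathsf J_L=\mathrm{Id}$:
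$$K^{\rm NTK}=\mathsf N_{L+1}\mathsf N_{L+1}^*=\sum_{\ell=0}^L\mathsf J_\ell\mathsf R_{K_\ell}\mathsf J_\ell^*,\qquad \mathsf J_\ell=\mathsf L_{A_{L+1}}\mathsf D_L\cdots\mathsf L_{A_{\ell+2}}\mathsf D_{\ell+1}. \tag{2}$$
With $\mathsf C_\ell V=d_\ell^{-1/2}V_{\ell+1}^\top\Delta_{\ell+1}$, a second differentiation gives the **Hessian**
$$\nabla^2\mathcal L=\mathsf N_{L+1}^*\mathsf N_{L+1}+\sum_{\ell=1}^L\big(\mathsf N_\ell^*\mathsf F_\ell\mathsf N_\ell+\mathsf C_\ell^*\mathsf D_\ell\mathsf N_\ell+\mathsf N_\ell^*\mathsf D_\ell\mathsf C_\ell\big). \tag{3}$$
We write $\operatorname{lim\,spec}K=\mu$ for almost sure weak convergence of the empirical eigenvalue distribution, and $\operatorname{tr}=n^{-1}\operatorname{Tr}$.

### 2.2 Matrix programs

Fix a finite ordered set of *types*. Type $a$ has an index set $I_a$ of size $n_a$, where $n_a/n\to\rho_a\in(0,\infty)$. A matrix of type $(a,b)$ is an element of $\mathbb M_{ab}=\mathbb R^{I_a\times I_b}$. The *generators* $G=(G^1,G^2,\dots)$ are finitely many independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries, each of a type $(a,b)$ with $a\ne b$. We call a function on $\mathbb R^r$ *smooth* if it is $C^\infty$ and all its derivatives have polynomial growth.

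**Definition 2.1.** A *program matrix* is obtained from the generators and the identity matrices by a fixed finite sequence of the following operations:

- transposes, products, and linear combinations with deterministic convergent coefficients;
- entrywise maps $\varphi[M^1,\dots,M^r]=n^{-1/2}\varphi(\sqrt nM^1,\dots,\sqrt nM^r)$, where the $M^j$ have a common type $(a,b)$ with $a\neq b$, and $\varphi$ is smooth with $\varphi(-x)=-\varphi(x)$.

A family $g=(g_a)$ of signed permutation matrices acts on $\mathbb M_{ab}$ by $M\mapsto g_aMg_b^\top$, and hence acts on $G$. A function $M(G)\in\mathbb M_{ab}$ is *equivariant* if $M(gG)=g_aM(G)g_b^\top$ for all $g$. Every program matrix is equivariant.

### 2.3 Series-parallel words

The limit of a program matrix must record its spectral behaviour, which governs products. It must also record the law of its entries, which governs entrywise maps. We keep both in one Hilbert space. Define three kinds of finite expressions recursively.

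- An *edge* is the symbol of a generator or of its transpose.
- A *series* is a string $D_1\cdots D_r$ of $r\ge2$ edges and bundles whose types can be multiplied.
- A *bundle* of type $(a,b)$, where $a\ne b$, is a multiset of edges and series of type $(a,b)$, of odd size at least 3.

Edges and bundles are called *letters*. A *word* is a letter, a series, or an empty word $\emptyset_a$ of type $(a,a)$. Transposition reverses strings and transposes all constituents. Let $\mathcal H_{ab}$ be the real Hilbert space with orthonormal basis $(e_w)$ indexed by the words of type $(a,b)$.

**Vectors as operators.** Put $1_a=\rho_a^{-1/2}e_{\emptyset_a}$. A letter $D$ of type $(a,b)$ multiplies a word $w$ of type $(b,c)$ by
$$e_De_w=\sqrt{\rho_b}\,e_{Dw}+\frac{\rho_b}{\sqrt{\rho_a}}\sum_{w':\,w=D^\top w'}e_{w'} . \tag{4}$$
This is the Fock space model of free rectangular circular elements [25, 23, 4], about which we use the following standard facts.

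An $\ell^2$-combination $z$ of letters of one type acts as an operator of norm at most $C\|z\|_{\mathcal H}$. We call it *circular*. Orthonormal circular elements of types $(a,b)$ with $a>b$ have the limit joint moments of independent Gaussian matrices.

Let $\mathcal A$ be the algebra generated by the circular elements and the $1_a$. We identify $m\in\mathcal A$ with the vector $m\sum_a1_a$. Every $e_w$ lies in $\mathcal A$, and $e_w^*=e_{w^\top}$. The algebra has a trace $\tau$ with $\tau(1_a)=\rho_a$ and $\tau(e_w)=0$ for nonempty $w$. On $\mathcal H_{ab}$, it satisfies $\tau(m^*m')=\rho_a\rho_b\langle m,m'\rangle$.

**Vectors as random variables.** Let $a\ne b$. Regard the vectors $e_D$, for $D$ an edge or a series, as independent $\mathcal N(0,1)$ variables. Identify the bundle with multiplicities $(r_D)$ with $\prod_D\mathrm{He}_{r_D}(e_D)/\sqrt{r_D!}$, where $\mathrm{He}_r$ is the Hermite polynomial. Then $\mathcal H_{ab}$ is the space of odd square-integrable functions of these variables.

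The **limit** $m$ of a program matrix $M$ is computed by running the program on edges in place of generators. Algebraic operations use the first interpretation. An entrywise map returns $\varphi(m^1,\dots,m^r)$ in the second. Section 4 gives examples.

## 3 Main results

### 3.1 Assumptions

**Assumption 3.1.** The depth $L\geq1$ and the step $t\ge0$ are fixed, and $n\to\infty$.

(a) $n/d_\ell\to\gamma_\ell\in(0,\infty)$ for $\ell=0,\dots,L+1$. The samples and the layers have distinct types $s<0<\dots<L+1$.

(b) The activation $\sigma$ is odd and smooth, and $\sigma'$ is bounded.

(c) The initial weights are i.i.d. $\mathcal N(0,1)$. The matrices $X_0$ and $n^{-1/2}Y$ are program matrices in further generators, which may involve auxiliary types.

(d) Each update computes the new $n^{-1/2}W_\ell$ by program operations from the past values of $n^{-1/2}W_\ell$ and $n^{-1/2}\nabla_{W_\ell}\mathcal L$.

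Part (c) includes Gaussian inputs, inputs produced by a random deep generative network with odd activations, and labels produced by such a teacher network with added noise. Part (d) includes gradient descent with any constant step sizes, momentum and weight decay. It includes Adam with its stabilizing constant inside the square root. It also includes polynomial orthogonalization of the gradient, as in Muon, with a deterministic normalization.

By (1), the matrices $X_\ell$, $K_\ell$, $A_\ell$ and $n^{-1/2}(W_\ell,H_\ell,B_\ell,\Delta_\ell)$ at step $t$ are program matrices.

**Proposition 3.2.** The limit $m$ of every program matrix $M$ is well defined and belongs to $\mathcal A$. Thus it is a noncommutative polynomial in finitely many free circular elements. If $M$ has type $(a,a)$, then $\operatorname{tr}M\to\tau(m)$ almost surely and in expectation.

### 3.2 Spectrum of the Conjugate Kernel

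**Theorem 3.3.** Let $M$ be a symmetric program matrix of type $(a,a)$, and let $\mu$ be the spectral law of its limit under $\tau/\rho_a$. Then $\mu$ has compact support and $\operatorname{lim\,spec}M=\mu$. For every $\varepsilon>0$, almost surely for all large $n$,
$$\operatorname{spec}(M)\subset\operatorname{supp}\mu+(-\varepsilon,\varepsilon).$$
Under Assumption 3.1, this applies to $K_\ell$ and $n^{-1}W_\ell^\top W_\ell$ at every step $t$. In particular, their smallest and largest eigenvalues converge to the extreme points of their limit supports.

Oddness cannot be dropped, since other activations produce outliers already at initialization [6].

The absence of outliers is a case of the next theorem, which makes no reference to programs. Let $\mathcal DM$ be the derivative of $M(G)$, viewed as a linear map between spaces with the Frobenius inner product. We call $M=M_n(G)$ **regular** if it is $C^\infty$ and
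$$\sup_n\ \mathbb E\,n^{-2}\operatorname{Tr}\big[(\mathcal DM\,\mathcal DM^*)^p\big]<\infty\qquad\text{for all }p\geq1 .$$
For $C^\infty$ functions, a Lipschitz bound uniform in $n$ suffices. For an open interval $J$, possibly unbounded, let $J_r=\{\lambda:\operatorname{dist}(\lambda,J^c)>r\}$.

**Theorem 3.4.** Let $M(G)$ be symmetric of type $(a,a)$, equivariant and regular. Suppose the expected number of eigenvalues of $M$ in $J$ is $o(n)$. Then for every $\varepsilon>0$ and all large $n$,
$$\mathbb P[M\text{ has an eigenvalue in }J_\varepsilon]\le n^{-2}.$$

The proof needs every index set to be large. This is why it does not apply to networks with a scalar output.

### 3.3 Spectra of the Neural Tangent Kernel and the Hessian

Consider operators between the spaces $\mathbb M_{ab}$ with $a>b$.

- A *Kronecker operator* is a finite sum of maps $V\mapsto AVB$ and $V\mapsto AV^\top B$, where $A$ and $B$ are program matrices.
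- A *Hadamard operator* is a map $V\mapsto\psi(\sqrt nM^1,\dots,\sqrt nM^r)\odot V$, where $\psi$ is smooth and even and the $M^j$ are program matrices.

For an operator from $\mathbb M_{ab}$ to itself, let $\overline{\operatorname{tr}}=(n_an_b)^{-1}\operatorname{Tr}$. Call an operator *centered* if it connects two different spaces or if $\overline{\operatorname{tr}}$ tends to 0 on it.

**Theorem 3.5.** Let $\mathsf W$ be a product of Kronecker and Hadamard operators that maps a space $\mathbb M_{ab}$ to itself. Then $\overline{\operatorname{tr}}\,\mathsf W$ converges to a constant, almost surely and in expectation. If the factors are centered and alternate between the two classes, then the limit is 0.

In other words, the two classes are asymptotically free, with amalgamation over the projections onto the spaces $\mathbb M_{ab}$. For the three basic maps above, the limits of $\overline{\operatorname{tr}}$ are respectively
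$$\frac{\lim\operatorname{tr}A\cdot\lim\operatorname{tr}B}{\rho_a\rho_b},\qquad 0,\qquad \mathbb E\,\psi(m^1,\dots,m^r). \tag{5}$$
Every other limit follows from these by writing each factor as a centered operator plus a scalar and inducting on the number of factors.

**Theorem 3.6.** Under Assumption 3.1, at every step $t$,
$$\operatorname{lim\,spec}K^{\rm NTK}=\mu_t^{\rm NTK},\qquad \operatorname{lim\,spec}\nabla^2\mathcal L=\mu_t^{\rm Hess}.$$
These are the spectral laws of the expressions (2) and (3) when the Kronecker and Hadamard operators are free in the above sense, with marginals (5). Moreover, $\|K^{\rm NTK}\|\le C$ almost surely for all large $n$.

Since (2) contains only the operators $\mathsf L_{A_\ell}$, $\mathsf R_{K_\ell}$ and $\mathsf D_\ell$, three things determine $\mu_t^{\rm NTK}$:

- the joint limit moments of the trained weight matrices;
- the joint limit moments of the trained CK matrices;
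- the scalar laws of $\sigma'(h_\ell)$, where $h_\ell$ is the limit of $n^{-1/2}H_\ell$.

The dependence that training creates between these three has no effect on the limit.

### 3.4 The output-averaged Neural Tangent Kernel

Let $\bar K\in\mathbb R^{n\times n}$ be the average of the $k$ diagonal blocks of $K^{\rm NTK}$, one block for each output. At step $t$, define $q_L(t)=1$ and, for $\ell<L$,
$$q_\ell(t)=\prod_{j=\ell+1}^L\big(\mathbb E\,\sigma'(h_j)\big)^2\cdot\lim_{n\to\infty}\frac1k\|A_{L+1}\cdots A_{\ell+2}\|_F^2 .$$

**Theorem 3.7.** Under Assumption 3.1, at every step $t$ there is a constant $r(t)$ such that, almost surely,
$$\Big\|\bar K-r(t)\,\mathrm{Id}-\sum_{\ell=0}^Lq_\ell(t)K_\ell\Big\|\to0 .$$

The constant $r(t)$ is found by taking traces. At $t=0$, under the normalization of [9], we have $q_\ell=b_\sigma^{2(L-\ell)}$, where $b_\sigma$ is the mean of $\sigma'$ under $\mathcal N(0,1)$. These are the coefficients in [9, Lemma 3.5].

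## 4 Examples

In this section $\sigma^2$ has mean 1 under $\mathcal N(0,1)$, and $\operatorname{tr}K_0\to1$. Lower-case letters denote limits of the normalized matrices.

### 4.1 Initialization

The element $h_\ell=w_\ell x_{\ell-1}$ is a combination of series, so it is a standard Gaussian variable. Hence $\sigma(h_\ell)=b_\sigma h_\ell+z_\ell$, where $z_\ell$ is a combination of new bundles. Thus $z_\ell$ is a new free circular element, of variance $1-b_\sigma^2$. This recovers the recursion of [9],
$$\mu_\ell=\rho^{\rm MP}_{\gamma_\ell}\boxtimes\big((1-b_\sigma^2)+b_\sigma^2\mu_{\ell-1}\big).$$

For fixed $k$, the limit NTK spectrum in [9] does not depend on $k$. This changes when $k$ is proportional to the width. Take $L=1$ and $\kappa=\lim k/d_1$. Wick's formula for $W_2$, followed by Theorem 3.5, gives
$$\int\lambda^2d\mu_0^{\rm NTK}-\lim\operatorname{tr}\bar K^2=\kappa\lim\overline{\operatorname{tr}}\big[(\mathsf D_1\mathsf R_{K_0}\mathsf D_1)^2\big]=\kappa\Big(\mathbb E[\sigma'(h_1)^4]+\mathbb E[\sigma'(h_1)^2]^2\operatorname{Var}(\mu_0)\Big).$$

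### 4.2 One gradient step

Take $L=1$ with all dimensions equal to $n$, and let $X_0$ and $n^{-1/2}Y$ be independent generators. Put $h=w_1x_0$ and $x_1=\sigma(h)$. The backpropagated signal is
$$w_2^*(w_2x_1-y)=\sigma(h)+g,\qquad g=(w_2^*w_2-1)x_1-w_2^*y .$$
By (4), $g$ is a combination of series orthogonal to $h$, of squared norm 2. So $g\sim\mathcal N(0,2)$ is independent of $h$, and the limit of $n^{-1/2}\Delta_1$ is $\delta=\sigma'(h)(\sigma(h)+g)$. After a step of size $\eta$, the pre-activation is
$$h^+=(w_1-\eta\,\delta x_0^*)x_0=h-\eta\,\sigma'(h)(\sigma(h)+g)-\eta g',$$
where $g'=\delta(x_0^*x_0-1)$ is again Gaussian.

The variable $h^+$ is in general not Gaussian, and the new CK law has mean $\mathbb E[\sigma(h^+)^2]$. For $\sigma\propto\arctan$, this mean goes from 1 at $\eta=0$ to $\sup\sigma^2>1$ as $\eta\to\infty$. So the bulk moves. By Theorem 3.3, no outlier appears for any fixed $\eta$.

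## 5 Conclusion

When the number of outputs is proportional to the width, the spectra of the CK, NTK and Hessian can be followed through any fixed number of training steps. The CK changes only through its bulk, and the NTK keeps the free structure that it has at initialization.

We have not treated gradient flow, a growing number of steps, deterministic data, or activations that are not odd. Theorem 3.4 concerns matrices of dimension $O(n)$, so it leaves open whether the full NTK and the Hessian have outliers.

## A Overview of proofs and preliminary lemmas

Appendix B realizes each word as a random matrix, and Appendix C deduces Proposition 3.2. Appendix D proves Theorem 3.4, using only the present appendix, and then Theorem 3.3. Appendix E proves Theorems 3.5–3.7.

**Notation.** We write $\|M\|$ for the operator norm and $\|M\|_p=(\mathbb E\operatorname{tr}|M|^p)^{1/p}$. The latter norms satisfy Hölder's inequality. The symbol $\Xi$ denotes an independent copy of $G$, and $\dot M=\mathcal DM[\Xi]$. The symbols $\Gamma,\Gamma'$ denote further independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries.

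We use the Maurey–Pisier inequality [20]. If $F(G)$ is an integrable $C^1$ function with values in a finite-dimensional space and $\Phi\geq0$ is convex, then
$$\mathbb E\,\Phi(F-\mathbb EF)\le\mathbb E\,\Phi\big(\tfrac\pi2\dot F\big). \tag{6}$$
For regular $M$, the $L^p$ norm of $\|\mathcal DM\|$ is at most $C_{p,\varepsilon}n^\varepsilon$. If $M$ is symmetric, the gradient of $\operatorname{tr}f(M)$ is $n^{-1}\mathcal DM^*[f'(M)]$. So (6) gives
$$\big\|\operatorname{tr}f(M)-\mathbb E\operatorname{tr}f(M)\big\|_{L^p}\le C_{p,\varepsilon}\,n^{-1+\varepsilon}\sup|f'| . \tag{7}$$
For $f(\lambda)=\lambda$, symmetry is not needed.

**Lemma A.1.** Let $\mathsf T=\mathsf T(G)$ be a linear map from the space of generators to $\mathbb M_{ab}$, with $\mathbb E\,n^{-2}\operatorname{Tr}(\mathsf T\mathsf T^*)^p\le C_p$ for all $p$. For every $\Lambda\ge1$ we can write $\mathsf T\Xi=Y^\circ+Y^\bullet$ so that:

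(a) conditionally on $G$, we have $\mathbb E\,\Phi(Y^\circ)\le\mathbb E\,\Phi(\Lambda\Gamma)$ for every convex $\Phi$;

(b) $\|Y^\bullet\|_p\le C_{p,q}\Lambda^{-q}$ for all $p,q\geq2$.

In particular, $\|\mathsf T\Xi\|_p$ is bounded for every $p$.

*Proof.* Given $G$, the matrix $\mathsf T\Xi$ is Gaussian with covariance $\mathsf T\mathsf T^*/n$. Let $Y^\circ$ be its projection onto the spectral subspace of $\mathsf T\mathsf T^*$ for $[0,\Lambda^2]$. Adding a suitable independent centered Gaussian to $Y^\circ$ produces the law of $\Lambda\Gamma$. Jensen's inequality gives (a).

For $j\geq0$, let $Y_j$ be the projection for $(4^j\Lambda^2,4^{j+1}\Lambda^2]$, and let $x_jn^2$ be the dimension of this subspace. The same comparison bounds the conditional $L^p$ norms of $\|Y_j\|$ by $C_p2^j\Lambda$. The conditional $L^2$ norm of $n^{-1}\|Y_j\|_F^2$ is at most $C4^j\Lambda^2x_j$. Hence
$$\|Y_j\|_p^p\le\mathbb E\big[\|Y_j\|^{p-2}\,n^{-1}\|Y_j\|_F^2\big]\le C_p(2^j\Lambda)^p\,\mathbb Ex_j .$$
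By assumption, $\mathbb Ex_j\le C_q(2^j\Lambda)^{-2q}$ for every $q$. Summing $\|Y_j\|_p$ over $j$ gives (b). ∎

**Lemma A.2.** Every program matrix $M$ is regular, and $\sup_n\|M\|_p<\infty$ for all $p$. If its type $(a,b)$ has $a\ne b$, then also $\sup_n\mathbb E|\sqrt nM_{ij}|^p<\infty$.

*Proof.* We induct along the program. The derivative of a new matrix is a sum of derivatives of earlier ones, composed with transposition or with operators of two kinds. The first kind is $\mathsf L_A$ or $\mathsf R_A$ for an earlier matrix $A$. The second is entrywise multiplication by $\partial_j\varphi(\sqrt nM^1,\dots,\sqrt nM^r)$. By induction, $\mathbb E\,n^{-2}\operatorname{Tr}|\cdot|^p$ is bounded for both kinds. Hölder's inequality shows that the new matrix is regular.

Suppose $a\ne b$. Equivariance implies that $\mathbb EM=0$ and that all entries have the same law. Then (6) and Lemma A.1 bound $\|M\|_p$. Applying (6) to one entry, averaging over entries and using Jensen's inequality gives
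$$\mathbb E|\sqrt nM_{ij}|^{2p}\le C_p\,\mathbb E\big[(\mathcal DM\,\mathcal DM^*)_{ij,ij}\big]^p\le\frac{C_p}{n_an_b}\,\mathbb E\operatorname{Tr}(\mathcal DM\,\mathcal DM^*)^p .$$
If $a=b$, the last operation is algebraic, and Hölder's inequality bounds $\|M\|_p$. ∎

## B Graph matrices

Let $\mathcal A_0\subset\mathcal A$ consist of the finite linear combinations of words. By (4), it is the algebra generated by the letters and the $1_a$.

**Lemma B.1.** There is a linear map $q\mapsto\hat q$ from $\mathcal A_0$ to equivariant matrix polynomials in $G$ with the following properties. It sends edges to generators, $1_a$ to the identity, and adjoints to transposes.

(a) For all $p$, the norm $\|\hat q\|_p$ is bounded and $\|\hat q\,\hat q'-\widehat{qq'}\|_p\to0$. Also $\mathbb E\operatorname{tr}\hat q\to\tau(q)$.

(b) Fix an entry $(i,j)$ of a type $(a,b)$ with $a\ne b$. The variables $\zeta_D=\sqrt n(\hat e_D)_{ij}$, for $D$ an edge or a series, converge jointly in moments to independent $\mathcal N(0,1)$ variables. If $q=\pi(e_{D_1},\dots,e_{D_r})$ as a random variable, for an odd polynomial $\pi$, then $\sqrt n\,\hat q_{ij}-\pi(\zeta_{D_1},\dots,\zeta_{D_r})\to0$ in every $L^p$.

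*Proof.* **Diagrams.** A *diagram* $\alpha$ is a finite multigraph with typed vertices, edges labelled by generators of the matching types, and two roots $u,v$, possibly equal. The other vertices are called *internal* and must not be isolated. Define
$$[\alpha]_{ij}=n^{-(|V(\alpha)|-1)/2}\sum_\iota\ \prod_e\mathrm{He}_{r_e}\big(\sqrt n\,G_{\iota(e)}\big).$$
Here $\iota$ ranges over the injective type-preserving labellings of the vertices with $\iota(u)=i$ and $\iota(v)=j$. The product is over distinct labelled edges $e$, with multiplicities $r_e$.

If $\alpha$ has an edge, then $\mathbb E[\alpha]=0$. If $u\ne v$ and $i\neq j$, orthogonality of Hermite polynomials gives
$$n\,\mathbb E[\alpha]_{ij}^2\to\nu_\alpha:=|\mathrm{Aut}(\alpha)|\prod_{x\text{ internal}}\rho_{{\rm type}(x)} .$$
Automorphisms act on vertices and edges, and preserve roots, types and labels. By hypercontractivity, all moments of $\sqrt n[\alpha]_{ij}$ are then bounded.

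Each word defines a diagram. Strings are joined end to end, the members of a bundle are joined at their roots, and $\emptyset_a$ is a single vertex. For a nonempty word, induction shows:

- **(N1)** Every vertex lies on a simple path between the roots.
- **(N2)** The internal vertices that separate the roots are exactly the junctions between consecutive letters.

So deleting one root leaves a connected graph, and so does deleting both roots of a series. It follows that the word can be recovered from its diagram. Put $\nu_{\emptyset_a}=1/\rho_a$ and $\hat e_w=[w]/\sqrt{\nu_w}$. For a letter $D$ of type $(a,b)$, we have $\nu_{Dw}=\nu_D\rho_b\nu_w$.

**Matrix products.** Call a diagram *admissible* if its set of odd-degree vertices is $\{u\}\triangle\{v\}$. Words are admissible because bundles have odd size. The roots of an admissible diagram lie in one component, since every component has an even number of odd-degree vertices.

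Let $\alpha,\beta$ be admissible, with roots $(u,v)$ and $(u',v')$. Expand $[\alpha][\beta]$ according to the coincidences between the two labellings, and apply the product formula for Hermite polynomials. Each term arises in three stages:

1. Identify $s\ge1$ pairs of vertices, one vertex from each diagram, including the pair $(v,u')$.
2. Cancel some pairs of coinciding edges, one edge from each diagram.
3. Delete the $f$ isolated vertices other than the new roots $u,v'$, and sum over their labels.

The result is an admissible diagram with $|V(\alpha)|+|V(\beta)|-s-f$ vertices. Its coefficient is
$$(1+o(1))\ n^{(1-s+f)/2}\prod_{x\text{ deleted}}\rho_{{\rm type}(x)} . \tag{8}$$
Only identified vertices can be deleted. Follow a path in $\alpha$ from $u$ to $v$. Its first identified vertex is either the root $u$ or has an edge that cannot be cancelled, so it is not deleted. Thus $f\le s-1$, and all coefficients are bounded. Expanding $([\alpha][\alpha]^\top)^p$ in this way shows that $\|[\alpha]\|_{2p}$ is bounded.

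Now let $\alpha$ be a letter $D$ of type $(a,b)$, and let $\beta$ be a word $w$. By (8), only terms with $f=s-1$ survive in the limit. The term with $s=1$ is $[Dw]$.

In any other surviving term, let $Z\neq\emptyset$ be the deleted set and $x$ the remaining identified vertex. In both diagrams, every edge at $Z$ is cancelled, so its other end is in $Z\cup\{x\}$. If $x=v$, a simple path from $u$ to $v$ in $D$ could not enter $Z$, contradicting (N1). So $v\in Z$, and every path from $u$ to $v$ meets $x$. By (N2), $x=u$. Since $D-u$ is connected, $Z=V(D)\setminus\{u\}$, and all edges of $D$ are cancelled.

In $w$, the set $Z$ contains $u'$ but not $v'$. So $x$ is a junction or equals $v'$, and $Z$ is the part of $w$ before $x$. The cancellation is an isomorphism from $D^\top$ to this initial segment, so $w=D^\top w'$. There are $|\mathrm{Aut}(D)|$ such isomorphisms. Therefore
$$[D][w]=[Dw]+\nu_D\rho_b\sum_{w':\,w=D^\top w'}[w']+o(1)$$
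in every norm $\|\cdot\|_p$. After normalization, this is (4). Since the letters generate $\mathcal A_0$, Hölder's inequality gives the product statement in (a). The trace statement holds because nonempty words have mean zero.

**Entrywise products.** Let $\mathbf D$ be a multiset, of any size, of edges and series of type $(a,b)$. Join its members at the roots and put $\zeta_{\mathbf D}=\sqrt n[\mathbf D]_{ij}/\prod_{D\in\mathbf D}\sqrt{\nu_D}$. Thus $\zeta_\emptyset=1$.

Expand $\zeta_D\zeta_{\mathbf D}$ as above, now with both roots shared. A term with $s$ identified pairs of internal vertices and $f\le s$ deleted vertices has order $n^{(f-s)/2}$. If $f=s$, the identified set is a union of components of the interior in both diagrams. The interior of a series is connected. So either $D$ is added to $\mathbf D$, or it cancels entirely against a copy of itself. The same two alternatives hold when $D$ is an edge. If $D$ has multiplicity $r_D$ in $\mathbf D$, we obtain
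$$\zeta_D\,\zeta_{\mathbf D}=\zeta_{\mathbf D+D}+r_D\,\zeta_{\mathbf D-D}+o(1)$$
in every $L^p$. This is the Hermite recursion, so $\zeta_{\mathbf D}=\prod_D\mathrm{He}_{r_D}(\zeta_D)+o(1)$. Since $\mathbb E\zeta_{\mathbf D}=0$ for $\mathbf D\ne\emptyset$, part (b) follows. ∎

## C Limits of matrix programs

We prove Proposition 3.2. For $m\in\mathcal H_{ab}$, write $M\rightsquigarrow m$ if for each $\varepsilon>0$ there is $q\in\mathcal A_0$ with
$$\|m-q\|_{\mathcal H}\le\varepsilon,\qquad\limsup_n\|M-\hat q\|_2\le\varepsilon .$$
By Lemma B.1(a), it follows that $\|M-\hat q\|_2^2\to\rho_a\rho_b\|m-q\|_{\mathcal H}^2$ for every $q\in\mathcal A_0$ of type $(a,b)$.

We show by induction along the program that $m\in\mathcal A$ and $M\rightsquigarrow m$. When $a\ne b$, this relation and Lemma B.1(b) imply that $\sqrt nM_{ij}$ converges in law to $m$. By Lemma A.2, $m$ then has all moments. So the next entrywise map is square-integrable and defines a vector in $\mathcal H_{ab}$.

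**The limit lies in $\mathcal A$.** We maintain a finite-dimensional space $\mathcal C$, closed under transposition, that is spanned by the edges and by circular elements $z_1,z_2,\dots$. Each $z_j$ is a combination of bundles. We require two properties:

- all limits so far belong to the algebra $\mathcal A(\mathcal C)$ generated by $\mathcal C$ and the $1_a$;
- each $z_j$, as a random variable, is a function of finitely many *Gaussian* elements of $\mathcal A(\mathcal C)$, meaning combinations of edges and series.

Algebraic operations preserve both properties. By (4), an element of $\mathcal A(\mathcal C)$ is a finite sum of concatenations of elements of $\mathcal C$. If its type has $a\ne b$, it is therefore a linear combination of the $z_j$ plus a Gaussian element of $\mathcal A(\mathcal C)$.

Hence $\varphi(m^1,\dots,m^r)$ is a function of finitely many Gaussian elements of $\mathcal A(\mathcal C)$. The degree-one part of its Hermite expansion is a linear combination of these elements. The rest is a combination of bundles, which we add to $\mathcal C$ together with its transpose.

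**Products.** Generators, identities, transposes and linear combinations clearly respect $\rightsquigarrow$. Let $M\rightsquigarrow m$ and $M'\rightsquigarrow m'$. Truncating the circular elements in $m$ and $m'$ to finitely many letters gives $q_j,q_j'\in\mathcal A_0$ that converge to $m,m'$ in operator norm.

By Lemmas A.2 and B.1(a), $\limsup_n\|M-\hat q_j\|_8$ is bounded in $j$, while $\limsup_n\|M-\hat q_j\|_2\to0$. Interpolation gives $\limsup_n\|M-\hat q_j\|_4\to0$, and the same holds for $M'$. Hölder's inequality and Lemma B.1(a) yield $MM'\rightsquigarrow mm'$.

**Entrywise maps.** By the entry moment bounds, multiplying $\varphi$ by an even cutoff of large radius changes both the matrix and its limit by an arbitrarily small amount. So we may take $\varphi$ bounded and Lipschitz. We may then replace $M^j$ and $m^j$ by close approximations $\hat q^j$ and $q^j$.

Now $\varphi(q^1,\dots,q^r)$ is a bounded continuous odd function of finitely many Gaussian coordinates $e_D$. Choose an odd polynomial $q$ in these coordinates within $L^2$ distance $\varepsilon$ of it. All entries have the same law, so Lemma B.1(b) gives $\limsup_n\|\varphi[\hat q^1,\dots,\hat q^r]-\hat q\|_2\le C\varepsilon$. This completes the induction.

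Finally, $M\rightsquigarrow m$ implies $\mathbb E\operatorname{tr}M\to\tau(m)$. Almost sure convergence follows from (7) and the Borel–Cantelli lemma. ∎

## D Absence of outliers and analysis of the Conjugate Kernel

The idea is as follows. A spectral subspace of dimension $o(n)$ can be transported between independent copies of $G$, almost independently of the path. This produces a space of vector-valued functions of $G$ that has dimension $o(n)$ and is invariant under signed permutations. Symmetry forces any such space of slowly varying functions to have dimension of order $n$.

Let $M$ be as in Theorem 3.4, and put $\nu_n(J)=\mathbb E\operatorname{tr}\mathbf 1_J(M)$.

**Lemma D.1.** There is $x_0>0$, independent of $n$ and $J$, with the following property. If $n^{-3}\le x\le x_0$, $\delta=x^{1/300}$ and $\nu_n(J)\le x$, then $\nu_n(J_{3\delta})\le\delta x$.

*Proof.* Write $u\prec v$ if $u\le C_\varepsilon x^{-\varepsilon}v$ for every $\varepsilon>0$, uniformly in $n$, $x$ and $J$. It suffices to prove $\nu_n(J_{3\delta})\prec\delta^2x$.

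**Step 1: An approximate projection.** Let $Q=\mathbf 1_{J_\delta}(M)$. Then $\operatorname{tr}Q\le\operatorname{tr}f(M)$ for a $C^\infty$ function with $0\le f\le\mathbf 1_J$ and $|f'|\le2/\delta\le2n^{1/100}$. Since $x^{1/6}\ge n^{-1/2}$, the bound (7) gives $\mathbb P[\operatorname{tr}Q>2x^{1/6}]\le Cn^{-4}$. Therefore
$$\mathbb E\operatorname{tr}Q\le x,\qquad\mathbb E(\operatorname{tr}Q)^2\le Cx^{7/6}=C\delta^{50}x . \tag{9}$$

Divide $J_{2\delta}\setminus J_{3\delta}$ into $\lceil\delta^{-10}\rceil$ shells $J_r\setminus J_{r'}$ of equal width. One shell has $\nu_n$-measure at most $\delta^{10}x$. Let $T$ be the spectral projection of $M$ for that shell. Choose a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals 1 on $J_{r'}$ and 0 outside $J_r$, with $|\theta'|\le C\delta^{-11}$. Put $P=\theta(M)$. Then
$$P=PQ,\qquad\|P\|_2\le\sqrt x,\qquad\nu_n(J_{3\delta})\le\mathbb E\operatorname{tr}P^6 .$$

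**Step 2: Derivative bounds.** Let $\dot P,\dot P'$ be the derivatives of $P$ in independent directions $\Xi,\Xi'$, and define
$$\Omega=2[\dot P,\dot P']+\big[[\dot P,P],[\dot P',P]\big].$$
We claim that
$$\|\dot P\|_2+\|\Omega\|_2\prec\delta^{-2}\sqrt x,\qquad\|Q\Omega Q\|_2\prec\delta^3\sqrt x,\qquad\big\|\dot P-[[\dot P,P],P]\big\|_2\prec\delta^4\sqrt x . \tag{10}$$

In an eigenbasis of $M$, the entry $\dot P_{ij}$ is $\dot M_{ij}$ times the divided difference of $\theta$ at $(\lambda_i,\lambda_j)$. This factor is always $O(\delta^{-11})$. It is at most $\delta^{-1}$ in absolute value if one of the eigenvalues is outside $J_\delta$, and it vanishes if both are. Thus
$$\dot P=Q\dot PQ+Z+Z^\top,\qquad Z=(\mathrm{Id}-Q)\dot PQ,$$
and Lemma A.1 applies to both $\delta^{11}\dot P$ and $\delta Z$, with uniform constants.

Take $\Lambda=x^{-\varepsilon}$ in that lemma. The parts $Y^\bullet$ are then smaller than any power of $x$. So in the norms below we may replace $\dot P$, $\dot P'$ and $Z$ by $\delta^{-11}\Gamma$, $\delta^{-11}\Gamma'$ and $\delta^{-1}\Gamma$, losing only factors absorbed by $\prec$. For an expression containing both $\dot P$ and $\dot P'$, we apply part (a) of the lemma to each in turn.

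Let $p\in\{2,4\}$, and let $B=B(G)$ satisfy $\|B\|\le1$. Direct computation gives
$$\|\Gamma Q\|_p^p\le Cx,\qquad\|\Gamma T\|_2^2\le C\delta^{10}x,\qquad\|Q\Gamma Q\|_p^p+\|Q\Gamma B\Gamma'Q\|_2^2\le C\,\mathbb E(\operatorname{tr}Q)^2 .$$
Using $Z=ZQ$ and (9), we obtain
$$\|Z\|_p^p\prec\delta^{-p}x,\quad\|ZT\|_2^2\prec\delta^8x,\quad\|Q\dot PQ\|_p^p\prec\delta^{50-11p}x,\quad\|Q\dot PB\dot P'Q\|_2^2\prec\delta^6x .$$

The first bound in (10) follows because $\|\Omega\|_2\le C\|\dot P\|_4^2$. The second follows because $\Omega$ is a linear combination of terms $P^i\dot PP^j\dot P'P^l$ and their transposes, and $Q$ commutes with $P$. The matrix in the third bound has entries $\dot P_{ij}\big(1-(\theta(\lambda_i)-\theta(\lambda_j))^2\big)$. These vanish when $\lambda_i\notin J_\delta$ and $\lambda_j$ is outside the shell. So its squared norm is at most $\|Q\dot PQ\|_2^2+2\|ZT\|_2^2\prec\delta^8x$. This proves (10).

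**Step 3: Transport.** Along a path $G(t)$, define the orthogonal matrix $U(t)$ by
$$\partial_tU=[\partial_tP,P]\,U,\qquad U(0)=\mathrm{Id}.$$
Reversing the path transposes the transport. Also
$$\partial_t(U^\top PU)=U^\top\big(\partial_tP-[[\partial_tP,P],P]\big)U .$$

Let $G_1,G_2,G_3$ be independent copies of $G$, and consider the sphere of combinations $\sum c_iG_i$ with $\sum c_i^2=1$. At any fixed point of a great circle of coefficients, traversed at unit speed, the position and the velocity are independent copies of $G$. By (10), transport along at most three such arcs, each of length at most $\pi/2$, satisfies
$$\|P_{\rm end}U-UP_{\rm start}\|_2\prec\delta^4\sqrt x . \tag{11}$$

Let $U(G,G')$ be the transport along $G'\cos t+G\sin t$ for $0\le t\le\pi/2$, and put
$$V(G,G')=P(G)\,U(G,G')\,P(G').$$
Let $\mathcal V$ be the integral operator with this kernel, acting on square-integrable $\mathbb R^{I_a}$-valued functions of $G$. It is self-adjoint, and $\|\mathcal V\|_{\rm HS}^2\le nx$.

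**Step 4: Lower bound for $\operatorname{Tr}\mathcal V^3$.** Write $P_1=P(G_1)$ and $O=U(G_1,G_3)U(G_3,G_2)U(G_2,G_1)$. We move every factor $P$ to the ends of the product using (11). Since $\|P_1\|_2\le\sqrt x$, this gives
$$n^{-1}\operatorname{Tr}\mathcal V^3=\mathbb E\operatorname{tr}\big[V(G_1,G_3)V(G_3,G_2)V(G_2,G_1)\big]=\mathbb E\operatorname{tr}[P_1^3OP_1^3]+O_\prec(\delta^4x).$$

To compare $O$ with the identity, fill in the spherical triangle by
$$G(s,t)=G_1\cos t+(G_2\cos s+G_3\sin s)\sin t,\qquad0\le s,t\le\pi/2 .$$
At each point, $\partial_tG=\Xi$ and $\partial_sG=\Xi'\sin t$, where $G(s,t),\Xi,\Xi'$ are independent copies of $G$. Let $\Omega(s,t)$ be the corresponding matrix from Step 2.

Let $U(s,t)$ be the transport from $G_1$ with $s$ fixed. Put $E_t=[\partial_tP,P]$, $E_s=[\partial_sP,P]$ and $Y=\partial_sU-E_sU$. Then $Y(s,0)=0$, and
$$\partial_tY=E_tY+\big(\partial_sE_t-\partial_tE_s+[E_t,E_s]\big)U=E_tY+\sin t\cdot\Omega\,U .$$
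The second derivatives of $P$ cancel in the last equality. Hence
$$Y(s,\tfrac\pi2)=U(s,\tfrac\pi2)\int_0^{\pi/2}\sin t\cdot U(s,t)^\top\Omega(s,t)\,U(s,t)\,dt . \tag{12}$$

Let $\widetilde U(s)$ be the transport from $G_2$ along the arc $t=\pi/2$. The matrix $U(s,\frac\pi2)^\top\widetilde U(s)U(0,\frac\pi2)$ goes from $\mathrm{Id}$ to $O$ as $s$ goes from 0 to $\pi/2$. Its derivative is $Y(s,\frac\pi2)^\top\widetilde U(s)U(0,\frac\pi2)$. Since $\Omega$ is antisymmetric, (12) gives
$$O-\mathrm{Id}=-\iint\sin t\cdot U_1^\top\Omega\,U_2\,ds\,dt .$$
Here $U_1,U_2$ are transports from $G_1$ to $G(s,t)$ along at most three arcs.

Let $P$ be evaluated at $G(s,t)$. By (11), we may replace $U_iP_1^3$ by $P^3U_i$. Together with (10), this gives
$$\big|\mathbb E\operatorname{tr}[P_1^3U_1^\top\Omega U_2P_1^3]\big|\prec\|P\|_2\|Q\Omega Q\|_2+\delta^4\sqrt x\,\|\Omega\|_2\prec\delta^2x .$$
We conclude that
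$$\mathbb E\operatorname{tr}P^6\le n^{-1}\operatorname{Tr}\mathcal V^3+O_\prec(\delta^2x)\le x\|\mathcal V\|+O_\prec(\delta^2x). \tag{13}$$

**Step 5: Upper bound for $\|\mathcal V\|$.** Signed permutations act unitarily by $(g\phi)(G)=g_a\phi(g^{-1}G)$. Equivariance gives $V(gG,gG')=g_aV(G,G')g_a^\top$, so this action commutes with $\mathcal V$.

For a subset $S$ of $\bigsqcup_bI_b$, let $\mathcal E_S$ be the subspace on which each diagonal sign matrix $g$ acts as the scalar $\prod_{i\in S}g_{ii}$. These subspaces form an orthogonal decomposition preserved by $\mathcal V$. Put $n_*=\min_bn_b$. There are three cases.

*Case 1: $S$ is empty.* Flipping every sign fixes $G$ and sends $\phi$ to $-\phi$. So $\mathcal E_\emptyset=\{0\}$.

*Case 2: $S\cap I_b$ is a nonempty proper subset of $I_b$ for some $b$.* Then $S$ has at least $n_*$ distinct images under permutations. The restrictions of $\mathcal V$ to the corresponding subspaces are unitarily equivalent. So
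$$\|\mathcal V|_{\mathcal E_S}\|^2\le\|\mathcal V\|_{\rm HS}^2/n_*\le Cx .$$

*Case 3: $S$ is a nonempty union of whole index sets.* For $\phi\in\mathcal E_S$, the coordinate $\phi_i$ is odd under the flip of each index in $S\triangle\{i\}$. An entry of $G$ involves only two indices. So every term in the Hermite expansion of $\phi_i$ has degree at least $(n_*-1)/2$.

Let $\dot V$ be the derivative of $V$ in its first argument, in an independent Gaussian direction. The quantity $\mathbb E\|\dot V\|_F^2$ is the sum of the squared Hermite coefficients in that argument, weighted by their degrees. Hence
$$\|\mathcal V|_{\mathcal E_S}\|^2\le\frac2{n_*-1}\,\mathbb E\|\dot V\|_F^2\le C\|\dot V\|_2^2 .$$
We can realize $\dot V$ as the $s$-derivative of $P(G(s,\frac\pi2))\,U(s,\frac\pi2)\,P_1$ at $s=0$. Using $\partial_sU=E_sU+Y$, (12) and (10), we get
$$\|\dot V\|_2\le C(\|\dot P\|_2+\|\Omega\|_2)\prec\delta^{-2}\sqrt x .$$

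The three cases give $\|\mathcal V\|\prec\delta^{-2}\sqrt x\le\delta^2$. By (13), $\nu_n(J_{3\delta})\prec\delta^2x$. ∎

**Proof of Theorem 3.4.** Define $x_{j+1}=x_j^{1+1/300}$, and choose $x_1\le x_0$ so small that $3\sum_{j\geq1}x_j^{1/300}<\varepsilon$. For large $n$, we have $\nu_n(J)\le x_1$. Apply Lemma D.1 to the successively smaller intervals until $x_j<n^{-3}$. This gives $\nu_n(J_\varepsilon)\le n^{-3}$. So the expected number of eigenvalues in $J_\varepsilon$ is at most $n^{-2}$. ∎

**Proof of Theorem 3.3.** By Proposition 3.2, the moments of $M$ converge to those of a bounded operator, almost surely and in expectation. This proves the weak convergence and the compactness of the support.

The set of points at distance more than $\varepsilon/3$ from $\operatorname{supp}\mu$ is a finite union of open intervals $J$. Each satisfies $\nu_n(J)\to0$. By Lemma A.2, Theorem 3.4 applies to each of them with margin $\varepsilon/3$. The Borel–Cantelli lemma finishes the proof. ∎

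## E Analysis of the Neural Tangent Kernel and the Hessian

### E.1 Proof of Theorem 3.5

Add a new generator of type $(a,b)$, now denoted $\Xi$, and let $\xi$ be its edge. Then $\mathsf W\Xi$ is a program matrix, because $(m,m')\mapsto\psi(m)m'$ is odd when $\psi$ is even. Moreover,
$$\overline{\operatorname{tr}}\,\mathsf W=\frac{n^2}{n_an_b}\,\mathbb E_\Xi\operatorname{tr}\big[\Xi^\top(\mathsf W\Xi)\big].$$
Conditional expectation contracts $L^p$. So Proposition 3.2 and (7) show that $\overline{\operatorname{tr}}\,\mathsf W\to\langle e_\xi,\mathsf We_\xi\rangle$, almost surely and in expectation. Here $\mathsf We_\xi$ denotes the limit of $\mathsf W\Xi$.

Let $\mathcal S$ be the closed span of the series in which $\xi$ or its transpose occurs. Let $\mathcal B$ be the corresponding span of bundles. The limits of the original program matrices involve only words without $\xi$. We make two claims.

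*A centered Kronecker operator maps $\mathbb Re_\xi+\mathcal B$ into $\mathcal S$.* Let $D$ be a letter containing $\xi$, and let $w,w'$ be words without $\xi$. Then $D$ cannot cancel against a neighbouring letter. By (4) and induction on the length of $w$, the product $e_we_De_{w'}$ is a multiple of $e_{wDw'}$. This is a series unless $w$ and $w'$ are both empty.

For a map $V\mapsto AV^\top B$, they cannot both be empty, because both spaces have row type greater than column type. For $V\mapsto AVB$, they can both be empty only if the map sends a space to itself. The resulting multiple of $e_D$ is the first quantity in (5). These multiples sum to zero for a centered operator.

*A centered Hadamard operator maps $\mathbb Re_\xi+\mathcal S$ into $\mathcal B$.* An element of $\mathbb Re_\xi+\mathcal S$ is a linear combination of Gaussian coordinates that contain $\xi$. The multiplier $\psi(m^1,\dots,m^r)$ is an even function of the other coordinates, and so is independent of it. This proves the third formula in (5).

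If the multiplier has mean zero, its Hermite expansion has only even degrees at least 2. The product is therefore a combination of bundles containing $\xi$.

Applying the two claims alternately, we find that an alternating product of centered operators sends $e_\xi$ into $\mathcal S$ or $\mathcal B$. Both are orthogonal to $e_\xi$. ∎

### E.2 Proof of Theorem 3.6

Theorem 3.3, applied to $M^\top M$, shows that every program matrix $M$ has bounded operator norm, almost surely for all large $n$. Since $\sigma'$ is bounded, the same holds for $\mathsf N_\ell$, $\mathsf C_\ell$, $\mathsf D_\ell$ and $K^{\rm NTK}$. By (2) and Theorem 3.5, all moments of $K^{\rm NTK}$ converge to those of the free model. This proves the claims for the NTK.

Every block of (3) is a sum of products of Kronecker and Hadamard operators. However, the multiplier $\psi(h,b)=\sigma''(h)b$ of $\mathsf F_\ell$ may be unbounded. Replace it by $\psi_R=R\tanh(\psi/R)$, which is smooth, even and bounded. The preceding argument gives the limit spectrum of the truncated Hessian.

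The expression (3) is affine in each $\mathsf F_\ell$, and all other factors are bounded. So the normalized squared Frobenius distance between the Hessian and its truncation has limit superior at most $C\sum_\ell\mathbb E(\psi-\psi_R)^2$. Here the $\ell$-th expectation is taken under the limit entry law of $(H_\ell,B_\ell)$. The same bound holds between the two elements of the free model, and it tends to 0 as $R\to\infty$. The Hoffman–Wielandt inequality then gives $\operatorname{lim\,spec}\nabla^2\mathcal L=\mu_t^{\rm Hess}$. ∎

### E.3 Proof of Theorem 3.7

Let $\Xi$ be a new generator of type $(L+1,s)$. Then
$$\bar K=\frac nk\,\mathbb E_\Xi\big[\Xi^\top(K^{\rm NTK}\Xi)\big].$$
The matrix inside the expectation is a program matrix. So $\bar K$ is equivariant, and it is regular by Lemma A.2 and Jensen's inequality.

The map $\mathbb E_\Xi$ contracts $\|\cdot\|_2$. It annihilates $\hat e_w$ if $w$ contains $\xi$, and fixes it otherwise. Hence
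$$N:=\bar K-\sum_\ell q_\ell(t)K_\ell\rightsquigarrow m$$
for some $m\in\mathcal H_{ss}$ that involves only words without $\xi$. We show that $m$ is a scalar.

Fix a nonempty word $w$ of type $(s,s)$ without $\xi$. By induction on the number of edges, using (4) and Hermite polynomials, $e_w$ is the limit of some program matrix $Q$. Then $\operatorname{tr}Q\to0$. The diagonal of $Q$ tends to 0 in $\|\cdot\|_2$, because $\hat e_w$ has zero diagonal. By (2),
$$\operatorname{tr}(\bar KQ)=\sum_\ell\overline{\operatorname{tr}}\big(\mathsf J_\ell\mathsf R_{K_\ell}\mathsf J_\ell^*\mathsf R_Q\big).$$

Write $K_\ell=c_\ell\mathrm{Id}+K_\ell^\circ$, where $c_\ell=\lim\operatorname{tr}K_\ell$. The operator $\mathsf J_\ell\mathsf J_\ell^*$ acts on each column separately. So the term with $c_\ell\mathrm{Id}$ involves only the diagonal of $Q$, and it vanishes in the limit.

In the remaining term, expand each $\mathsf D_j=\mathbb E\sigma'(h_j)+\mathsf D_j^\circ$. A product with exactly one factor $\mathsf D_j^\circ$ has limit trace zero by Theorem 3.5.

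Suppose a product has at least two such factors, and consider the Kronecker operator between two that are cyclically consecutive. Either it connects different layers, or it joins the two occurrences of the same $\mathsf D_j^\circ$. In the second case, it has the form $\mathsf L_C\mathsf R_{K_\ell^\circ}$ or $\mathsf L_C\mathsf R_Q$ for a program matrix $C$. In both cases it is centered, so the limit trace is again zero.

Only the product with no factor $\mathsf D_j^\circ$ remains. Its limit is $q_\ell(t)\lim\operatorname{tr}(K_\ell Q)$. Therefore $\mathbb E\operatorname{tr}(NQ)\to0$. So $m$ is orthogonal to every nonempty word, which means that $m=r(t)1_s$ for a constant $r(t)$.

We have shown that $\|N-r(t)\mathrm{Id}\|_2\to0$. This matrix is symmetric, equivariant and regular. Apply Theorem 3.4 to the intervals $(\varepsilon,\infty)$ and $(-\infty,-\varepsilon)$. By the Borel–Cantelli lemma, its operator norm is at most $2\varepsilon$, almost surely for all large $n$. Since $\varepsilon>0$ is arbitrary, the theorem follows. ∎
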